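# What a known baseline load is worth in dynamic right-sizing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Daily trends may tell a data center operator that the load will not fall below a certain baseline, while flash crowds rule out any useful upper bound. Lin, Wierman, Andrew and Thereska suggested using such one-sided knowledge to improve their right-sizing algorithm. We determine how much it can help, for homogeneous servers with convex operating costs. Suppose the optimal cost of the baseline alone is at least a fraction $\rho$ of the true optimal cost. We prove that no online algorithm, even with randomization and any fixed prediction window, has a competitive ratio below $1+\sqrt{1-\rho^2}$. For every $\rho<1$, a deterministic algorithm with fractional server counts and no prediction window attains this ratio. Thus a baseline that accounts for 99% of the cost still leaves a worst-case loss of 14%. For deterministic algorithms with integer server counts, we find the optimal trade-off between the ratios paid on the predicted and unpredicted parts of the cost.**

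## I. Introduction

Dynamic right-sizing saves energy by putting servers to sleep when the load is low. Waking a server is costly, so each decision is a bet on future load. Lin, Wierman, Andrew and Thereska [1] modeled this as an online convex problem with switching costs and proved that their algorithm, Lazy Capacity Provisioning (LCP), is 3-competitive. The optimal ratio is now known to be 2 for fractional server counts [2], [3] and 3 for deterministic algorithms with integer counts [4]. A prediction window of fixed length improves neither value [4].

These results assume that nothing is known about the distant future. Section VI-B of [1] proposes an intermediate assumption: the operator infers a lower bound on the load from daily trends, and leaves the load unbounded above because of flash crowds. That paper suggests tightening LCP accordingly, but does not analyze the idea.

This paper finds the worst-case value of such a baseline. We measure its quality by its *coverage*, the optimal cost of serving the baseline divided by the optimal cost of serving the true load.

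We make three contributions. First, we prove that no online algorithm has a ratio below

$$1+\sqrt{1-\rho^2}$$

on instances of coverage at least $\rho$ (Section IV). The algorithm may be randomized and may have any prediction window that is fixed before the cost function is chosen. The construction uses one time-invariant, nondecreasing cost per server. We also show that the natural tightening of LCP is no better than 3-competitive for any $\rho<1$ (Section III).

Second, we show that the lower bound is exact for fractional server counts (Sections V and VI). The matching algorithm handles arbitrary convex costs, including hard constraints. A variant that is not told $\rho$ comes arbitrarily close to the whole curve, at the price of an additive constant.

Third, we treat deterministic algorithms with integer counts (Section VI-C). For $0<\theta\le1$, such an algorithm can pay ratio $2+1/\theta$ on the unpredicted cost and $1+\theta+\theta^2$ on the predicted cost. Given the first ratio, the second is optimal.

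The known constants 2 and 3 are the endpoints $\rho=0$ and $\theta=1$ of these results.

## II. Model formulation

### A. General model

An instance has a switching cost $\beta>0$, a fleet size $M<\infty$, and operating costs $g_1,\dots,g_T:[0,M]\to[0,\infty]$. Each $g_t$ is convex, lower semicontinuous and not identically $\infty$. With $x_0=0$, the problem is

$$\underset{x_t\in[0,M]}{\text{minimize}}\quad \sum_{t=1}^T g_t(x_t)+\beta\sum_{t=1}^T(x_t-x_{t-1})^+ . \tag{1}$$

A *baseline* is a sequence $\ell_1,\dots,\ell_T$ of functions of the same kind such that

$$g_t=\ell_t+h_t,\qquad h_t:[0,M]\to[0,\infty]\ \text{nonincreasing}. \tag{2}$$

In words, unforeseen load adds cost, and the added cost does not grow with the number of active servers.

An online algorithm with window $w$ receives the whole baseline at time 0. It chooses $x_t$ after seeing $g_1,\dots,g_{t+w}$. Let OPT be the value of (1), and let BASE be its value with $\ell_t$ in place of $g_t$. The instance has coverage at least $\rho$ if $\mathrm{BASE}\ge\rho\,\mathrm{OPT}$.

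We call an algorithm *$(a,b)$-competitive* if its expected cost is always at most

$$a\cdot\mathrm{BASE}+b\cdot(\mathrm{OPT}-\mathrm{BASE})+C,$$

where $C$ may depend on $\beta$, $M$ and $w$. It is *strictly* so if $C=0$. We normalize $\beta=1$, except in Theorem 4, and use the convention $0\cdot\infty=0$.

### B. Special cases

*1) A lower bound on the load.* The two examples in [1] have the form $g_t(x)=xf_t(\lambda_t/x)$, possibly with a cap on $x$. Here $\lambda_t$ is the load and $f_t$ is the convex cost of one server. Suppose that $f_t$ is nondecreasing, and that $f_t$, the cap and a bound $\hat\lambda_t\le\lambda_t$ are known in advance. Put $\ell_t(x)=xf_t(\hat\lambda_t/x)$, with the same cap. The derivative of $xf(\lambda/x)$ in $x$ is $f(z)-zf'(z)$ at $z=\lambda/x$, and this is nonincreasing in $z$. Hence (2) holds.

*2) Integer counts.* An instance is *integral* if $M$ is an integer and all $\ell_t$ and $g_t$ are piecewise linear, with integer breakpoints and integer domain endpoints. An integral algorithm must choose integer $x_t$ on such instances.

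## III. Lazy capacity provisioning with a baseline

LCP($w$) projects $x_{t-1}$ onto an interval $[x_t^L,x_t^U]$. The upper end is entry $t$ of an optimal solution for $g_1,\dots,g_{t+w}$ when switching is charged on powering down. The lower end in effect assumes that no load arrives after time $t+w$. To tighten it, we let $x^L_t$ be entry $t$ of an optimal solution for

$$g_1,\dots,g_{t+w},\ \ell_{t+w+1},\dots,\ell_T.$$

**Theorem 1.** *For every $w$ and every $\rho<1$, the tightened LCP($w$) has ratio at least 3 on instances of coverage at least $\rho$.*

The proof is in Appendix A. The example has a baseline peak that is almost large enough to justify waking a server, and a tiny surge that tips the balance. Peaks that are too small to justify waking a server also drive the general lower bound.

## IV. The lower bound

**Theorem 2.** *Let $0\le\rho<1$, $w\ge0$ and $\xi>0$. There is a per-server cost $f(z)=e+k(z-1)^+$, with $e,k>0$, that has the following property for $M=1$. For every randomized online algorithm with window $w$, there are instances with loads $\hat\lambda_t\le\lambda_t$ in $\{0,1\}$, coverage at least $\rho$ and arbitrarily large OPT, on which*

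$$\mathbb E[\mathrm{cost}]\ \ge\ \left(1+\sqrt{1-\rho^2}-\xi\right)\mathrm{OPT}.$$

The proof is in Appendix A. The instance repeats a "day" many times. Each day has a scheduled peak that costs about $\rho$ to sleep through. The peak is followed by unscheduled bursts, generated by a two-state Markov chain. The chain is tuned so that no online policy does better, in expectation, than staying asleep. The bursts stop once sleeping has gained a lead of about $\sqrt{1-\rho^2}$ in the offline problem. In the limit, each day costs $\rho$ under the baseline, $1$ offline, and $1+\sqrt{1-\rho^2}$ online.

The bound falls slowly as the coverage improves:

| Coverage $\rho$ | 0 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $1+\sqrt{1-\rho^2}$ | 2 | 1.87 | 1.60 | 1.44 | 1.14 |

There is also an asymmetry between the two kinds of forecast. If an *upper* bound on the costs has optimum $(1+\epsilon)\mathrm{OPT}$, then following its optimal schedule loses at most a fraction $\epsilon$. A lower bound of the same accuracy forces a loss of about $\sqrt{2\epsilon}$.

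## V. The optimal offline solution

To match Theorem 2 we need to know when a surge raises the offline optimum. We first reduce to one server. Both lemmas of this section are proven in Appendix B.

In the *single-server problem*, a schedule $u_t\in[0,1]$ with $u_0=0$ costs

$$\sum_{t}\Big[A_tu_t+(B_t+S_t)(1-u_t)+(u_t-u_{t-1})^+\Big].$$

The coefficients lie in $[0,\infty]$, and $B_t=S_t=0$ whenever $A_t=\infty$. All $A_t$ and $B_t$ are known in advance, and the surge $S_t$ is revealed at time $t$. Let *opt* be the minimum cost, and let *base* be the minimum cost when $S\equiv0$.

Each level $z\in(0,M)$ of a general instance defines such a problem:

$$A_t=\ell_t'(z)^+,\qquad B_t=(-\ell_t'(z))^+,\qquad S_t=\ell_t'(z)-g_t'(z).$$

Appendix B gives the conventions where the costs are infinite.

**Lemma 1.** *Let $1\le a\le b$. Suppose a deterministic, Borel measurable online rule for the single-server problem always costs at most $a\cdot\mathrm{base}+b\,(\mathrm{opt}-\mathrm{base})$. Run it at every level and set $x_t=\int_0^Mu_t(z)\,dz$. The result is strictly $(a,b)$-competitive.*

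For one server, the baseline is summarized by *prices*, computed backward in time:

$$q_{T+1}=1,\qquad q_t=\min\{1,\,(q_{t+1}+A_t-B_t)^+\}.$$

The price $q_t$ is the cost of waking at time $t$, net of the later benefit under the baseline. The amounts clipped off in this recursion are

$$r_t=(q_{t+1}+A_t-B_t-1)^+,\qquad r'_t=(B_t-A_t-q_{t+1})^+.$$

Thus $r_t>0$ only if $q_t=1$, and $r_t'>0$ only if $q_t=0$.

The surges are summarized by a *counter*, computed forward in time from $y_0=1$:

$$\bar y_t=\min(y_{t-1},q_t)+r_t,\qquad c_t=\min(S_t,\bar y_t),\qquad y_t=\bar y_t-c_t. \tag{3}$$

Informally, $y_t$ is the offline advantage of being asleep at time $t$. Finally, define the *reduced cost*

$$R(u)=\sum_t\Big[q_t(u_t-u_{t-1})^++(1-q_t)(u_{t-1}-u_t)^++r_tu_t+(r_t'+S_t)(1-u_t)\Big].$$

**Lemma 2.** *Every schedule $u$ costs $\mathrm{base}+R(u)$. Moreover,*

$$\mathrm{base}\ge\sum_t(q_{t+1}-q_t)^+\qquad\text{and}\qquad \mathrm{opt}-\mathrm{base}\ge\sum_tc_t .$$

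By the two lemmas, an online rule yields a strictly $(1+\delta,b)$-competitive algorithm, for $b\ge1+\delta$, whenever it satisfies

$$R(u)\le\delta\sum_t(q_{t+1}-q_t)^++b\sum_tc_t. \tag{4}$$

## VI. Matching online algorithms

Both of our single-server rules use the following division of time, which depends only on the baseline.

A slot is *free* if $q_t=1$. A *run* is a maximal interval of slots that are not free. We cut each run into *blocks*. A block begins at the first slot of the run, and at each slot whose price is strictly below all earlier prices in the run.

The *price* $\pi$ of a block is the price of its first slot. Its *height* $H$ is the largest price in the block, except that the last block of a run has $H=1$. A run is followed by the price 1, so every block satisfies

$$H-\pi\le\sum_{t\in\text{block}}(q_{t+1}-q_t)^+ . \tag{5}$$

The start of a block is the cheapest time to insure against a surge during that block. Except for Theorem 5(ii), the results of this section are proven in Appendix C.

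### A. Fractional server counts

Fix $\delta\in(0,1]$ and put $G=2\delta/(1+\delta^2)$. Give each block the *width*

$$K=\min\{G,\ \max(\pi,GH)\}.$$

The width is positive, because a block of price 0 is the last of its run.

**Algorithm 1.** *At each level, maintain the sleeping fraction $p_t=1-u_t$ by $p_0=1$ and*

$$p_t=\begin{cases}\min(1,\ y_t/G), & t\text{ is free};\\ \min(p_{t-1},\ y_t/K), & t\text{ is in a block of width }K.\end{cases}$$

**Theorem 3.** *On every instance satisfying (2), Algorithm 1 costs at most*

$$\mathrm{OPT}+\frac{\delta}{2}(\mathrm{OPT}+\mathrm{BASE})+\frac1{2\delta}(\mathrm{OPT}-\mathrm{BASE}). \tag{6}$$

*For $\rho<1$ and $\delta=\sqrt{(1-\rho)/(1+\rho)}$, its ratio on instances of coverage at least $\rho$ is at most $1+\sqrt{1-\rho^2}$.*

When $\rho=1$, (6) gives ratio $1+\delta$ for every $\delta\in(0,1]$. On integral instances, the schedule $\lfloor x_t+U\rfloor$, for a single uniform $U\in[0,1)$, has the same expected cost as $x_t$. The same curve is therefore optimal for randomized integral algorithms.

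### B. Unknown coverage

The operator need not know $\rho$. It suffices to average several copies of Algorithm 1 with exponential weights, in the manner of [9], [10].

**Theorem 4.** *For every $\epsilon\in(0,1]$ there is a deterministic fractional algorithm with $w=0$ whose cost on every instance satisfying (2) is at most*

$$(1+\epsilon)^2\left(\mathrm{OPT}+\sqrt{\mathrm{OPT}^2-\mathrm{BASE}^2}\right)+\frac{2\beta M}{\epsilon}\ln\lceil1/\epsilon\rceil .$$

### C. Deterministic integer server counts

Fix $\theta\in(0,1]$ and put $\kappa=\theta/(1+\theta)$.

**Algorithm 2.** *At each level, set $u_t=1$ if $y_t=0$, or if $t$ begins a block with $\pi<\kappa H$. Set $u_t=0$ if $t$ is free and $y_t\ge\theta$. Otherwise keep $u_t=u_{t-1}$.*

**Theorem 5.** *Let $0<\theta\le1$, and consider integral instances.*

*(i) Algorithm 2 is integral and strictly $(1+\theta+\theta^2,\ 2+1/\theta)$-competitive.*

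*(ii) No deterministic integral algorithm with a fixed finite window is $(a,\ 2+1/\theta)$-competitive for any $a<1+\theta+\theta^2$.*

Part (ii) is proven in Appendix A. For $\rho<1$, taking $\theta=\sqrt{1-\rho}$ in part (i) gives a ratio of at most $1+2\sqrt{1-\rho}+2(1-\rho)$ at coverage $\rho$. We do not determine the exact deterministic integral ratio for a prescribed $\rho$.

## VII. Related work

The model and the idea of a one-sided forecast come from [1]. Without a forecast, Bansal et al. [2] gave a 2-competitive algorithm. Matching lower bounds are due to Antoniadis and Schewior [3] and to Albers and Quedenfeld [4], who also settled the integer case.

The closest results with forecasts concern ski rental. Purohit, Svitkina and Kumar [11] gave trade-offs between the ratios under correct and arbitrary predictions, and Wei and Zhang [12] proved them optimal. Rutten and Mukherjee [13] showed, in a capacity scaling model with a queue, that ratio $1+\delta$ under correct predictions forces a worst-case ratio of at least $1/(4\delta)$. Such inverse trade-offs already suggest a loss of order $\sqrt{1-\rho}$. What we add is the exact value at every $\rho$, with an algorithm that works for every baseline.

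Antoniadis et al. [10] found the optimal dependence on prediction error for power management, where error is measured in the lengths of idle periods. Our two-parameter guarantee and Theorem 4 follow the pattern of their results. In their model every request must be served immediately, so there is no peak that one can sleep through.

Other work on convex costs uses black-box advice [14] or computes affine policies for a given uncertainty set [15]. Errors measured through differences of optimal values appear in scheduling [16], and one-sided predictions appear in prophet inequalities [17].

Several of our tools are borrowed. Splitting a data center into single-server problems is done in [5], [6]. The counter (3) is a two-state work function [8], like the clipped cost difference of [7], here applied to reduced costs. A linear response with a quadratic potential underlies [2]. Subdividing requests to defeat a prediction window is from [4]. The adversary in Theorem 5(ii), which always penalizes the current state, goes back to [8].

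## VIII. Extensions

Theorem 3 does not extend to heterogeneous servers. With $d$ server types, even full coverage leaves a ratio of at least $1+\frac12+\dots+\frac1d$, by a standard online covering argument.

Give each type switching cost 1, and use $d$ stages of $w+1$ slots each. The baseline requires $\sum_ix_i\ge1$ throughout. In stage $j$ the true requirement is $\sum_{i\in V_j}x_i\ge1$. Here $V_1=\{1,\dots,d\}$ and $V_{j+1}=V_j\setminus\{i_j\}$, with $i_j$ uniform in $V_j$. The added cost is nonincreasing in every coordinate, and $\mathrm{BASE}=\mathrm{OPT}=1$.

In the first slot of stage $j$, the algorithm's choice is independent of $i_j$ given the past. Hence $\mathbb E\,x_{i_j}\ge1/|V_j|$. The indices $i_j$ are distinct, so the expected switching cost is at least $\sum_j1/|V_j|$.

## IX. Summary and concluding remarks

For homogeneous servers with fractional counts, a guaranteed baseline of coverage $\rho$ lowers the optimal competitive ratio from 2 to exactly $1+\sqrt{1-\rho^2}$. The algorithm that attains this wakes some capacity before scheduled peaks, even when the baseline alone would not justify doing so. Tightening the lower bound of LCP does not achieve this.

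Our results are worst-case statements, and we have not evaluated the algorithms on traces. The upper bounds require (2), which excludes a load that falls below the baseline and an unforeseen rise in the price of energy. We leave open the exact ratio when the load has both a lower and an upper bound.

## Appendix A. Analysis of the lower bounds

In this appendix we prove Theorems 1, 2 and 5(ii). Throughout, $M=1$, the loads lie in $\{0,1\}$, and

$$g_t(x)=ex+k(\lambda_t-x)^+,\qquad \ell_t(x)=ex+k(\hat\lambda_t-x)^+ .$$

These instances are integral.

*Proof of Theorem 1:* Take $m$ large, $e=m^{-2}$ and $k=e+1/(m-\frac12)$. The true load is 1 for $m$ slots and then 0 for $2m^2$ slots. The baseline load is 1 in the first $m-1$ slots only. Both OPT and BASE tend to 1 as $m\to\infty$.

Since $(m-1)(k-e)<1$, we have $x_t^L=0$ for $t<m-w$. The algorithm stays at 0 and pays $(m-w-1)k\to1$. Since $m(k-e)>1$, we have $x_m^L=1$, so it also pays switching cost 1. Finally, $x_t^U=1$ as long as $(t+w-m)e<1$, so it pays at least $(m^2-w-1)e\to1$ for idling.

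The total is at least $3-o(1)$. The idle period costs more than $\beta$, so the pattern can be repeated, which rules out an additive constant. ∎

The other two proofs use a simpler *step game*. Fix integers $n\ge2$ and $L$, put $\varepsilon=1/n$, and fix multiples $\pi,G$ of $\varepsilon$ with $0<\pi<G\le1$. Each step is *idle* or *busy*. After seeing the type of step $j$, the player chooses $u_j\in[0,1]$. It pays $(u_j-u_{j-1})^+$, plus $\varepsilon u_j$ in an idle step or $\varepsilon(1-u_j)$ in a busy step. The player starts at 0.

The game lasts $N$ days. A day consists of $n$ idle steps, a *peak* of $n(1-\pi)$ busy steps, and a *burst phase*.

In the burst phase a variable $Y$ starts at $\pi$. An idle step raises it by $\varepsilon$, and a busy step replaces it by $(Y-\varepsilon)^+$. The phase ends when $Y=G$, or after $L$ steps. Let $\eta$ be the sum of the decreases of $Y$ during the phase.

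**Lemma 3.** *For every $w$ there are $e,k>0$, independent of $N$, such that each $N$-day step sequence gives a right-sizing instance with the following properties.*

*(i) The baseline does not depend on the burst phases, and $\mathrm{BASE}\ge N(1-\pi)$.*

*(ii) $\mathrm{OPT}\le\sum_{\text{days}}(1-\pi+\eta+\varepsilon)$.*

*(iii) Every algorithm with window $w$ yields a player whose cost is at most $1/(1-\varepsilon)$ times its own. A deterministic integral algorithm yields a deterministic integral player.*

*(iv) On each day, every player pays at least $1-\pi+\pi u_0$ before the burst phase, where $u_0$ is its state at the end of the peak.*

*Proof:* Let $m_1=n(w+1)$, $m_0=(n+L)m_1$, $k=\varepsilon/m_1$ and $e=\varepsilon/m_0$. A busy step becomes $m_1$ slots of load 1, and an idle step becomes $m_0$ slots of load 0. Pad every day with slots of load 0 to a fixed length. The baseline load is 1 during peaks and 0 elsewhere.

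Consider any schedule. Let $v$ be its minimum over the first $n$ idle steps of a day, and $u$ its maximum over the following peak. This part of the day costs at least

$$v+(u-v)^++(1-\pi)(1-u)\ge1-\pi+\pi u .$$

This holds both for the baseline instance and for the step game, which proves (i) and (iv).

For (ii), suppose first that no busy step of the burst phase begins with $Y=0$. Then sleeping all day costs $1-\pi+\eta$. Otherwise, stay awake from the start of the peak through the last such step, and sleep at all other times. Let $\eta'$ be the decrease of $Y$ up to that step. Since $Y$ went from $\pi$ to 0, the idle steps spent awake cost $\eta'-\pi$. The later busy steps cost $\eta-\eta'$, and waking costs 1. The energy used during busy slots adds at most $(n+L)m_1e=\varepsilon$.

For (iii), consider the slots of step $j$ other than its last $w$. They form at least a fraction $1-\varepsilon$ of the step, and from them the algorithm cannot see beyond the step. Let $u_j$ be the largest $x_t$ in these slots if the step is busy, and the smallest if it is idle. The algorithm's operating cost in the step is then at least $1-\varepsilon$ times the player's. Passing to a subsequence does not increase the switching cost. ∎

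We now choose the burst phases at random, independently on different days. Let $\nu_j=1$ if step $j$ of the phase is busy, and $\nu_j=0$ otherwise. Take a Markov chain with

$$\Pr(\nu_1=1)=\pi,\qquad \Pr(\nu_{j+1}\ne\nu_j\mid\nu_1,\dots,\nu_j)=\varepsilon .$$

Let $\bar\eta$ be the value of $\mathbb E\eta$ when the limit of $L$ steps is removed.

**Lemma 4.** *We have*

$$(1-\varepsilon)\,\bar\eta=\tfrac12(G^2+\pi^2)-\tfrac\varepsilon2(G+\pi).$$

*Every randomized player has expected daily cost at least $1-\pi+\bar\eta+G-\varepsilon-o(1)$, where $o(1)\to0$ as $L\to\infty$, uniformly over players.*

*Proof:* Put $\mu_0=\pi$ and $\mu_j=\nu_j+\varepsilon(1-2\nu_j)$. Then $\mu_j$ is the conditional mean of $\nu_{j+1}$ given the history and the player's random choices. Step $j$ costs at least

$$\varepsilon\nu_j+\varepsilon(1-2\nu_j)u_j+\nu_j(u_j-u_{j-1})=\varepsilon\nu_j+\mu_ju_j-\nu_ju_{j-1}.$$

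Whether step $j$ takes place is decided by the earlier steps. We may therefore replace $\nu_ju_{j-1}$ by $\mu_{j-1}u_{j-1}$ in expectation, and the sum telescopes. The phase costs at least $\mathbb E[\varepsilon\sum_j\nu_j-\pi u_0]$. By Lemma 3(iv),

$$\mathbb E[\text{daily cost}]\ge1-\pi+\mathbb E\Big[\varepsilon\sum_j\nu_j\Big]. \tag{7}$$

As $L\to\infty$, the last term converges monotonically to its value for the unlimited phase, which we now compute.

The unlimited phase has finite expected length, because $(\nu_j,Y_j)$ is a finite chain that can reach $Y=G$ from every state. Its last step is idle, so it ends with $\mu=\varepsilon$ and $Y=G$. Let $I$ and $J$ be $\varepsilon$ times its numbers of idle and busy steps. Then $I-\eta=G-\pi$.

Summing the expected increments of $\mu_j$ gives $\varepsilon-\pi=\mathbb E[I-J]$. Hence

$$\mathbb EJ=\bar\eta+G-\varepsilon,$$

which with (7) proves the second claim.

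For the first claim, write $\Delta_j=Y_j-Y_{j-1}$. We have

$$\mu_jY_j-\nu_jY_{j-1}=(\mu_j-\nu_j)Y_j+\nu_j\Delta_j=Y_j\Delta_j+\nu_j\Delta_j,$$

because $\mu_j-\nu_j=\Delta_j$ unless $Y_{j-1}=Y_j=0$. Moreover,

$$\sum_j\nu_j\Delta_j=-\eta,\qquad \sum_jY_j\Delta_j=\frac{G^2-\pi^2}{2}+\frac{\varepsilon(I+\eta)}2 .$$

Taking expectations and telescoping as before,

$$\varepsilon G-\pi^2=\frac{G^2-\pi^2}2+\frac{\varepsilon(G-\pi)}2-(1-\varepsilon)\bar\eta .$$

Rearranging completes the proof. ∎

*Proof of Theorem 2:* Rational points are dense on the unit circle. We can thus choose $\rho'\in(\rho,1)$, as close to $\rho$ as we wish, such that

$$\pi=1-\rho'\qquad\text{and}\qquad G=\sqrt{1-\rho'^2}$$

are rational. Then $\pi<G$ and $(G^2+\pi^2)/2=\pi$. By Lemma 4, $\bar\eta\to\pi$ as $n\to\infty$ through common denominators of $\pi$ and $G$.

Let $\zeta>0$ satisfy $\rho(1+2\zeta)\le\rho'$. Choose $n$, and then $L$, so large that $\varepsilon\le\zeta$, that $1-\pi+\bar\eta+\varepsilon\le1+\zeta$, and that every player's expected daily cost is at least $1+G-\zeta$.

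By Lemma 3(ii) and the law of large numbers, the event $\mathrm{OPT}\le(1+2\zeta)N$ has probability tending to 1 as $N\to\infty$. On this event,

$$\mathrm{OPT}\ge\mathrm{BASE}\ge\rho'N\ge\rho\,\mathrm{OPT}.$$

Take the player given by Lemma 3(iii), extending the algorithm arbitrarily to inputs on which it is undefined. A player's daily cost is bounded independently of $N$, so the complement of the event contributes $o(N)$ to its expected cost. For large $N$, some fixed instance in the event therefore gives the player expected cost at least $(1+G-2\zeta)N$. On that instance the algorithm's ratio is at least

$$\frac{(1-\zeta)(1+G-2\zeta)}{1+2\zeta}.$$

This exceeds $1+\sqrt{1-\rho^2}-\xi$ when $\rho'-\rho$ and $\zeta$ are small enough. ∎

*Proof of Theorem 5(ii):* Suppose an algorithm is $(a,b)$-competitive with $b=2+1/\theta$ and $a<1+\theta+\theta^2$. Choose a rational $G\in(0,\theta)$ with $a':=1+G+G^2>a$. Put $b'=2+1/G>b$, $\pi=G/(1+G)$ and $L=n^2$. Note that $b'=1+1/\pi$.

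Against the resulting deterministic player, make step $j$ of each burst phase idle if $u_{j-1}=1$ and busy if $u_{j-1}=0$. Charge the player its actual costs, except that every burst step is charged operating cost $\varepsilon$. This overcharges only steps in which the state changes. There are at most twice as many changes as wake-ups, so the total charge is at most $1+2\varepsilon$ times the player's cost.

Let $\Phi=G-Y$ when the player is awake, and $\Phi=(G-Y)/\pi$ when it is asleep. In each burst step, update $Y$ first and then the state. The charge plus the change in $\Phi$ is:

- $0$ for an idle step;
- $b'\varepsilon$ for a busy step that lowers $Y$, and $\varepsilon$ for any other busy step;
- $(G-Y)/G\ge0$ for going to sleep;
- $1-(G-Y)/G\ge0$ for waking.

By Lemma 3(iv), the cost before the phase plus the initial value of $\Phi$ is at least $1-\pi+G=a'(1-\pi)$, in either state. The day's charge is thus at least $a'(1-\pi)+b'\eta-\Phi_{\rm end}$.

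If the phase ends at $Y=G$, then $\Phi_{\rm end}=0$. Otherwise the day's charge is at least $L\varepsilon=n$, and $\Phi_{\rm end}\le2$ is at most $2\varepsilon$ times that charge. The algorithm therefore pays at least

$$\frac{1-\varepsilon}{(1+2\varepsilon)^2}\Big[a'N(1-\pi)+b'\sum\eta\Big].$$

Since $a\le b$, Lemma 3 and the assumed guarantee bound its cost above by

$$aN(1-\pi)+b\sum\eta+bN\varepsilon+C .$$

For large $n$, and then large $N$, the two bounds contradict each other. ∎

## Appendix B. Analysis of the offline solution

*Proof of Lemma 1:* Set $\ell'_t=-\infty$ to the left of the domain of $\ell_t$, and $\ell'_t=+\infty$ to its right. Convexity and lower semicontinuity give

$$\ell_t(x)=\min\ell_t+\int_0^xA_t\,dz+\int_x^MB_t\,dz .$$

Let $[\alpha,\omega]$ be the closure of the domain of $g_t$. By (2), $\omega$ is also the right end of the domain of $\ell_t$. Put $S_t=\infty$ below $\alpha$, $S_t=\ell_t'-g_t'\ge0$ on $(\alpha,\omega)$, and $S_t=0$ above $\omega$. We ignore the null set of levels at which these quantities are undefined.

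For measurable $u:[0,M]\to[0,1]$, define

$$F_t(u)=\int_0^M\big[A_tu+(B_t+S_t)(1-u)\big]\,dz .$$

Then $g_t(x)=\gamma_t+F_t(\mathbf 1_{[0,x]})$ for all $x$. Here $\gamma_t=\min\ell_t+h_t(\omega-)$ if $\alpha<\omega$, and $\gamma_t=\min\ell_t+h_t(\omega)$ if $\alpha=\omega$. In both cases $\gamma_t\ge\min\ell_t$.

We claim that $F_t(u)\ge F_t(\mathbf 1_{[0,x]})$ when $x=\int u$. If $F_t(u)$ is finite, then almost everywhere $u=1$ below $\alpha$ and $u=0$ above $\omega$. If $x\in\{\alpha,\omega\}$, this forces $u=\mathbf 1_{[0,x]}$ almost everywhere. Otherwise, since $g_t'$ is nondecreasing,

$$F_t(u)-F_t(\mathbf 1_{[0,x]})=\int_\alpha^\omega\big(g_t'(z)-g_t'(x)\big)\big(u(z)-\mathbf 1_{[0,x]}(z)\big)\,dz\ge0,$$

where $g_t'(x)$ is the right derivative. Similarly, $(x_t-x_{t-1})^+\le\int(u_t-u_{t-1})^+dz$, with equality for the indicators $\mathbf 1_{[0,x_t]}$.

Let $\Gamma=\sum_t\gamma_t$ and $\Gamma_0=\sum_t\min\ell_t$, so that $0\le\Gamma_0\le\Gamma$. Apply these facts to the rule's schedules, to the indicators of an optimal solution, and (with $h_t=0$) to optimal single-server schedules for the baseline. By thresholding, single-server optima can be chosen in the finite set $\{0,1\}^T$, and hence measurably in $z$. Writing $\mathrm{alg}(z)$ for the rule's cost at level $z$, we obtain

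$$\mathrm{cost}\le\Gamma+\int\mathrm{alg},\qquad \mathrm{OPT}\ge\Gamma+\int\mathrm{opt},\qquad \mathrm{BASE}\le\Gamma_0+\int\mathrm{base}.$$

Since $\mathrm{alg}\le b\cdot\mathrm{opt}-(b-a)\,\mathrm{base}$,

$$\mathrm{cost}\le b\,\mathrm{OPT}-(b-a)\,\mathrm{BASE}-(b-1)\Gamma+(b-a)\Gamma_0 .$$

The last two terms have a nonpositive sum. ∎

*Proof of Lemma 2:* Write $\Delta_t=u_t-u_{t-1}$. We have

$$\Delta_t^+=q_t\Delta_t^++(1-q_t)(-\Delta_t)^++(1-q_t)\Delta_t .$$

Since $u_0=0$ and $q_{T+1}=1$, summation by parts gives $\sum_t(1-q_t)\Delta_t=\sum_t(q_{t+1}-q_t)u_t$. Put $m_t=\min(A_t+q_{t+1}-q_t,\ B_t)$. Then

$$(A_t+q_{t+1}-q_t)u_t+B_t(1-u_t)=m_t+r_tu_t+r_t'(1-u_t),$$

so $u$ costs $\sum_tm_t+R(u)$.

Consider the schedule that sleeps when $q_t=1$, is awake when $q_t=0$, and otherwise keeps its state. When $S\equiv0$ it has $R=0$. Hence $\mathrm{base}=\sum_tm_t$.

We always have $q_t\le q_{t+1}+A_t$, so $m_t\ge0$. If $q_t<q_{t+1}$, then $q_t<1$ and so $q_t\ge q_{t+1}+A_t-B_t$. This gives $m_t\ge q_{t+1}-q_t$, which proves the first inequality.

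For the second, we show by induction that the first $t$ terms of $R(u)$ sum to at least $\sum_{s\le t}c_s+y_tu_t$. The inductive step is

$$y_{t-1}u_{t-1}+q_t\Delta_t^++r_tu_t+S_t(1-u_t)\ \ge\ \bar y_tu_t+c_t(1-u_t)\ =\ c_t+y_tu_t .\qquad∎$$

## Appendix C. Analysis of the online algorithms

We prove (4) for each algorithm. Both are fully awake whenever $y_t=0$. When $y_t>0$ we have $r_t'=0$ and $S_t=c_t$. So the last term of $R$ equals $c_t(1-u_t)$ in every slot.

During a run, $r_t=0$, the counter does not increase, and neither algorithm decreases $u$. In the proofs of Theorems 3 and 5(i), "cost" means reduced cost.

For Algorithm 1, define

$$b=1+\frac1G,\qquad P(y)=\min(1,y/G),\qquad \Phi(y)=\frac{\big((G-y)^+\big)^2}{2G}.$$

The function $\Phi$ is convex, with $\Phi'=P-1$. We will use the inequality

$$v\,(1-P(v))+\Phi(v)\le\delta(1-v),\qquad 0\le v\le1. \tag{8}$$

For $v\ge G$ its left side is zero. For $v<G$ its right side minus its left side equals $(v-\delta G)^2/(2G)$, because $G(1+\delta^2)=2\delta$.

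Since $K\le G$, we always have $p_t\ge P(y_t)$. Equality holds at time 0 and after every free slot. It also holds at the end of every run, because the last block has $K=G$.

**Lemma 5.** *In a free slot $t$, the cost of Algorithm 1 plus the change in $\Phi$ is at most $bc_t$.*

*Proof:* If $r_t=\infty$, then $p_t=1$, and both the cost and $\Phi(y_t)$ vanish. Otherwise let $y=\min(y_{t-1},1)$. Since $G\le1$, replacing $y_{t-1}$ by $y$ changes neither $P$ nor $\Phi$. We have $y_t=y+r_t-c_t$.

The switching cost is $(P(y)-P(y_t))^+\le c_t/G$. The remaining cost is $r_t(1-p_t)+c_tp_t$. By convexity,

$$\Phi(y_t)-\Phi(y)\le-(1-p_t)(r_t-c_t).$$

These three quantities sum to at most $c_t+c_t/G$. ∎

**Lemma 6.** *Over a run, the cost of Algorithm 1 plus the change in $\Phi$ is at most $b\sum_tc_t+\delta\sum_{\text{blocks}}(H-\pi)$.*

*Proof:* We split the updates in a block into three operations.

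- The block opens with a *cap*, $y\leftarrow\min(y,\pi)$. After this, $y\le\pi\le q_t$ throughout the block, so the minimum in (3) has no further effect.
- Next comes a *reset*, $p\leftarrow\min(p,y/K)$. It costs $\pi$ times the decrease in $p$.
- Each slot then performs a *drain*, which lowers the counter from $\bar y_t$ to $y_t$. At counter value $v$ the sleeping fraction is $p(v)=\min(\bar p,v/K)$, where $\bar p$ is its value before the drain.

These operations reproduce Algorithm 1. As $p(v)\ge p_t$, a drain costs at most

$$\int_{y_t}^{\bar y_t}\big(p(v)+q_tp'(v)\big)\,dv . \tag{9}$$

We have $p(v)\le v/K$ and $0\le p'(v)\le1/K$. Also $q_t/K\le1/G$, because $K\ge GH\ge Gq_t$.

Split the run just after the last cap that changes $y$. If there is no such cap, the first part is empty.

*The first part.* By (9), each drain costs at most $bc_t$. We claim that each reset costs at most $\delta(H-\pi)$.

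Before the cap we have $p\le y/K'$, where $K'$ is the width of the previous block, or $G$ at the start of the run. Block prices decrease, so $K'\ge\min(G,\pi)$. Hence $p\le y/\min(G,\pi)$. This remains true after the cap, since if the cap changes $y$ the right side becomes at least 1.

The reset therefore does nothing unless $K>\min(G,\pi)$, that is, unless $\pi<GH=K$. In that case put $v=\pi/H<G$. By (8), the reset costs at most

$$\pi\Big(\frac y\pi-\frac yK\Big)\le\pi\Big(1-\frac\pi K\Big)=Hv\Big(1-\frac vG\Big)\le\delta(H-\pi).$$

The reset of the last block does not belong to the first part.

*The second part.* With $\pi$ the price of the current block, put

$$\Psi=\pi\,\big(p-P(y)\big)+\Phi(y).$$

If the first part is empty, the initial value of $\Psi$ is the initial value of $\Phi$. Otherwise the second part starts with $y=\pi$. Then (8) gives $\Psi\le\delta(1-\pi)\le\delta(1-\pi_*)$, where $\pi_*$ is the price of the last block. This is that block's term $\delta(H-\pi)$.

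Entering a new block now leaves $y$ unchanged and lowers $\pi$, which cannot raise $\Psi$. A reset lowers $\Psi$ by exactly its cost. For a drain, the cost plus the change in $\Psi$ is at most

$$\int_{y_t}^{\bar y_t}\Big[1+p-P+(q_t-\pi)p'+\pi P'\Big]dv .$$

For $v>G$ we have $p=P=1$, and the integrand is 1. For $v<G$, using $v\le\pi\le q_t$, it is at most

$$1+\frac vK-\frac vG+\frac{q_t-\pi}K+\frac\pi G=1+\frac{q_t}K-(\pi-v)\Big(\frac1K-\frac1G\Big)\le b .$$

At the end of the run, $\Psi=\Phi$. Adding the two parts and using $\Phi\ge0$ proves the lemma. ∎

*Proof of Theorem 3:* We have $\Phi(y_0)=0$ and $\Phi\ge0$. Summing Lemmas 5 and 6 and applying (5) gives (4). Lemmas 1 and 2 then show that the algorithm is strictly $\big(1+\delta,\ 1+\frac12(\delta+1/\delta)\big)$-competitive, which is (6).

The bound (6) is nonincreasing in BASE. Substituting $\mathrm{BASE}=\rho\,\mathrm{OPT}$ and the stated $\delta$ gives the ratio $1+\sqrt{1-\rho^2}$. ∎

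*Proof of Theorem 4:* Let $n=\lceil1/\epsilon\rceil$. For $i=1,\dots,n$, run Algorithm 1 with $\delta=i/n$. Let $x_t^i$ be its state and $C_i(t)$ its total cost through slot $t$. Rounding the best $\delta$ in (6) up to this grid gives

$$\min_iC_i(T)\le(1+\epsilon)\Big(\mathrm{OPT}+\sqrt{\mathrm{OPT}^2-\mathrm{BASE}^2}\Big).$$

Put $\gamma=\epsilon/(\beta M)$ and

$$Z_t=\sum_i\exp(-\gamma C_i(t)),\qquad \omega_{t,i}=\frac{\exp(-\gamma C_i(t))}{Z_t},\qquad x_t=\sum_i\omega_{t,i}\,x_t^i .$$

Let $D_t=\ln(Z_{t-1}/Z_t)\ge0$. Jensen's inequality gives

$$\sum_i\omega_{t,i}\big(C_i(t)-C_i(t-1)\big)\le D_t/\gamma.$$

Also $\omega_{t-1,i}\ge(1-D_t)\,\omega_{t,i}$, so

$$(x_t-x_{t-1})^+\le\sum_i\omega_{t,i}(x_t^i-x_{t-1}^i)^++MD_t .$$

By convexity of $g_t$, slot $t$ costs at most $(1/\gamma+\beta M)D_t=(1+\epsilon)D_t/\gamma$. Finally, $\sum_tD_t\le\gamma\min_iC_i(T)+\ln n$, which gives the stated bound. ∎

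*Proof of Theorem 5(i):* On an integral instance the single-server data are constant between consecutive integers, so $x_t$ is an integer. We prove (4) with $\delta=\theta+\theta^2$ and $b=2+1/\theta=1+1/\kappa$.

Use the potential $\Phi_1(y)=(\theta-y)^+$ when awake and $\Phi_0(y)=(\theta-y)^+/\kappa$ when asleep. It is initially zero. An awake server always has $y<\theta$. We need three elementary facts:

$$\Phi_0(y)+y/\kappa\ge1+\theta\quad(y\ge0), \tag{10}$$

$$\Phi_0(v)\le\delta(1-v)\quad(\kappa\le v\le1), \tag{11}$$

$$\theta\le\delta(1-v)\quad(0\le v\le\kappa). \tag{12}$$

The first follows from $\theta/\kappa=1+\theta$. The other two follow from $\Phi_0(\kappa)=\theta=\delta(1-\kappa)$, $\Phi_0(1)=0$ and convexity.

*Free slots.* Put $y=\min(y_{t-1},1)$, which does not change the potential. There are three cases.

- If the server ends the slot asleep, it pays $c_t$. The potential either becomes zero or rises by at most $c_t/\kappa$.
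- If it stays awake, it pays $r_t$ and the potential changes by $c_t-r_t$.
- If it wakes, then $c_t=y+r_t$. By (10), the cost plus the change in potential is $1+r_t+\theta-\Phi_0(y)\le r_t+y/\kappa$.

In each case the cost plus the change in potential is at most $bc_t$.

*Runs.* Let $y$ and $y'$ be the counter values before and after the run. Let $c=\sum_tc_t$ over the run, and let $\pi_*$ be the price of its last block. By (3), in a block of price $\pi$,

$$y_t\ge\min(y,\pi)-c. \tag{13}$$

Let $Q$ be the cost of the run plus the change in potential. We show that $Q\le bc+\delta\sum_{\text{blocks}}(H-\pi)$.

*Case 1: the server enters awake.* It pays nothing. By (13),

$$Q=y-y'\le c+(\theta-\pi_*)^+\le c+\delta(1-\pi_*).$$

*Case 2: it sleeps throughout.* Then $\pi_*\ge\kappa$. By (13) and (11),

$$Q\le c+c/\kappa+\Phi_0(\pi_*)\le bc+\delta(1-\pi_*).$$

*Case 3: it wakes in a block with $\pi\ge\kappa H$.* The counter is then zero, so $c\ge\min(y,\pi)$ by (13), and

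$$Q\le c+H+\theta-\Phi_0(y).$$

If $y\le\pi$, then (10) gives $Q\le bc$. Otherwise $c\ge\pi\ge\pi_*$. If $\pi_*\le\kappa$, use $H\le c/\kappa$ and (12). If $\pi_*>\kappa$, then (10) and (11) give

$$H+\theta\le\pi_*/\kappa+\Phi_0(\pi_*)\le c/\kappa+\delta(1-\pi_*).$$

Either way, $Q\le bc+\delta(1-\pi_*)$.

*Case 4: it wakes in a block with $\pi<\kappa H$.* It wakes in the first slot of the block, so

$$Q\le c+\pi+\theta-y'-\Phi_0(y).$$

Since $\pi_*<\kappa$, (12) gives $\theta\le\delta(1-\pi_*)$. If the block is not the last, its own term covers $\pi$, because $\pi<\theta(H-\pi)\le\delta(H-\pi)$. If it is the last, then (13) and $\pi<\theta$ give

$$\pi-y'\le c+(\pi-y)^+\le c+\Phi_0(y),$$

so $Q\le2c+\delta(1-\pi_*)$.

Summing over free slots and runs, and applying (5), proves (4). Lemmas 1 and 2 complete the proof. ∎
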